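# The Price of Retaining Clusters in Policy Iteration with Adaptive Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study policy iteration for γ-discounted Markov decision processes with rewards in [0,1], where each policy is evaluated within a tolerance θ on a uniformly averaged aggregation and is then improved on the concrete model. With $H=1/(1-\gamma)$, a single policy never needs more than $H^2/\theta+1$ clusters. The scheme of Abate, Češka and Kwiatkowska, however, passes its partition from one policy to the next and only ever splits it. We ask how many clusters a whole run needs under the best possible splitting rule. For fixed γ and $\theta\to0$, the worst case is
$$\exp\Big((1+o(1))\,\frac{\ln^2(1/\theta)}{2\ln(1/\gamma)}\Big),$$
and allowing a fixed number $r$ of merging steps divides the exponent by $r+1$. A loose tolerance does not restore polynomial size: $2^{\Omega(H)}$ clusters can be necessary for every $\theta<H/12$. This happens even on a model where one partition with $O(H)$ clusters evaluates every policy of exact policy iteration within $3/2$. Both lower bounds use only two actions.

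## 1 Introduction

Dynamic programming over a Markov decision process (MDP) stores one value per state, which limits the size of the models it can handle. State aggregation stores one value per cluster of states instead. Good clusters depend on the unknown value function, so they are often built during the computation. Two designs are in use.

*Re-clustering schemes* periodically discard their partition and form a new one from the current values or residuals [3,5]. The number of clusters is then under direct control.

*Refinement schemes* keep their partition and split the clusters that prove inadequate [1,8]. Earlier work is reused, but every distinction ever drawn between two states is permanent.

Abate, Češka and Kwiatkowska [1] combine the second design with policy iteration. They evaluate each policy on an aggregated chain, splitting clusters until an error bound falls below a tolerance θ. They then improve the policy on the concrete MDP and carry the partition over to the next evaluation. The benefit of the method rests on the partition staying small, although it accumulates the needs of all the policies visited.

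In this work we ask how large the partition has to become when the splitting is done as well as possible, and how often clusters must be merged to keep it small.

**Key Contributions.** Let rewards lie in $[0,1]$ and let $H=1/(1-\gamma)$. Write $N_r(\gamma,\theta)$ for the worst-case number of clusters needed by a run that solves its aggregated chains exactly, keeps the true evaluation error within θ, and merges clusters at no more than $r$ steps. The design of [1] is the case $r=0$.

- We bound $N_r$ independently of the numbers of states and actions (Theorem 1).
- We match the leading term of this bound (Theorem 2). For fixed γ and $r$, as $\theta\to0$,
$$\ln N_r(\gamma,\theta)\sim\frac{\ln^2(1/\theta)}{2(r+1)\ln(1/\gamma)} .$$
- We show that $N_r\ge 2^{H/(64(r+1))-1}$ for every $\theta<H/12$ (Theorem 3). Here the growth is caused by the scheme itself. Averaging overestimates some states slightly, the concrete update turns this into a large loss, and the next evaluation must then separate the affected states.
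- We deduce that, for fixed γ, size polynomial in $1/\theta$ is possible exactly when $\Omega(\ln(1/\theta))$ merging steps are allowed (Corollary 1).

The lower bounds hold for every splitting rule, including rules that know the whole MDP and its solution in advance.

**Related Work.** The closest quantitative result is due to Tsitsiklis and Van Roy [14], who bound the aggregation error by $H$ times the variation of the value function within clusters; see also [2,12,15]. It gives $O(H^2/\theta)$ clusters for one value function. Re-clustering goes back to Bertsekas and Castañon [3], and Chen et al. [5] re-cluster by level sets of the current values. Forghieri et al. [8] progressively split regions, while Guan et al. [10] both split and merge them. Recent limitations of abstractions concern the size–accuracy trade-off for a dynamical system [6] and the convergence of interval abstractions under refinement [9]. We know of no earlier bound, upper or lower, on the least size of a partition retained throughout policy iteration, beyond the number of states and the bounds for one policy.

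Several of our ingredients are classical. Lemmas 1–3 are standard [2,4,14], and we prove them for completeness. An entropy of order $\ln^2(1/\theta)$ is familiar for sequences with geometric decay [11]. Chains on which policy iteration improves one state at a time are a common device; compare the deceleration lane of [7]. Self-loops made attractive by overestimation appear in examples of performance loss [4,13,15]. We use them for a different purpose, namely to force information into the partition.

## 2 Notations and Problem Setup

**Model and Decision Problem.** An MDP has a finite state set $S$, a finite action set $A$, transition probabilities $P_a(s,s')$, rewards $g(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We set
$$H=\frac1{1-\gamma},\qquad \lambda=\ln\frac1\gamma,\qquad\text{so that}\quad \gamma H\le \frac1\lambda\le H .$$
For a policy $\mu:S\to A$, let $T_\mu f=g_\mu+\gamma P_\mu f$, and let $Tf=\max_\mu T_\mu f$. These operators are monotone γ-contractions in the maximum norm $\|\cdot\|$. Their fixed points $J_\mu$ and $J^*$ take values in $[0,H]$. A policy μ is *greedy* for $f$ if $T_\mu f=Tf$.

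**State-Space Aggregation.** For a partition $\mathcal P$ of $S$, the operator $\Pi_{\mathcal P}$ replaces a function by its arithmetic mean on each cluster. The *aggregated value* of μ on $\mathcal P$ is the fixed point of $\Pi_{\mathcal P}T_\mu$. It is the value function of the abstract chain in [1, Sect. 3.1], viewed as a piecewise constant function on $S$.

**Runs of the Scheme.** For each policy we record only the partition on which its evaluation is finally accepted.

**Definition 1.** A *run* from $\mu_0$ is a finite sequence $(\mu_k,\mathcal P_k,v_k)_{k\ge0}$ such that:

- $v_k$ is the aggregated value of $\mu_k$ on $\mathcal P_k$;
- $\mu_{k+1}$ is greedy for $v_k$, and keeps the action of $\mu_k$ wherever that action is maximising;
- the sequence ends at the first $k$ with $\mu_{k+1}=\mu_k$.

The run is *θ-accurate* if $\|v_k-J_{\mu_k}\|\le\theta$ for all $k$. Step $k\ge1$ is a *merging step* if $\mathcal P_k$ does not refine $\mathcal P_{k-1}$. The *size* of the run is $\max_k|\mathcal P_k|$.

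A partition refines itself, and a merging step may replace the partition by any other.

**Definition 2.** $N_r(\gamma,\theta)$ is the supremum, over all MDPs with discount factor γ and all initial policies, of the least size of a θ-accurate run with at most $r$ merging steps.

Accuracy refers to the true error. Lower bounds on $N_r$ therefore apply whichever sound error bound triggers the refinement. We repeatedly use the following property of θ-accurate runs:
$$s,s'\text{ share a cluster of }\mathcal P_k\quad\Longrightarrow\quad |J_{\mu_k}(s)-J_{\mu_k}(s')|\le2\theta. \tag{1}$$

## 3 Size of Retained Aggregations

### 3.1 An Upper Bound Independent of the State Space

**Lemma 1.** *Let $F$ be a γ-contraction whose fixed point $J$ varies by at most $w$ on each cluster of $\mathcal P$. Then the fixed point $v$ of $\Pi_{\mathcal P}F$ satisfies $\|v-J\|\le Hw$.*

*Proof.* We have $\|v-J\|\le\|\Pi_{\mathcal P}Fv-\Pi_{\mathcal P}FJ\|+\|\Pi_{\mathcal P}J-J\|\le\gamma\|v-J\|+w$. □

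In particular, level sets of $J_\mu$ of width $\theta/H$ evaluate μ within θ, using at most $H^2/\theta+1$ clusters.

**Lemma 2.** *If $\|v-J_\mu\|\le\delta$ and $\mu'$ is greedy for $v$, then $\|J^*-J_{\mu'}\|\le\gamma\|J^*-J_\mu\|+2\gamma H\delta$.*

*Proof.* Greediness gives $T_{\mu'}J_\mu\ge TJ_\mu-2\gamma\delta\ge J_\mu-2\gamma\delta$. Iterating $T_{\mu'}$ yields $J_{\mu'}\ge J_\mu-2\gamma H\delta$. One more application gives
$$J_{\mu'}\ge T_{\mu'}J_\mu-2\gamma^2H\delta\ge TJ_\mu-2\gamma H\delta .$$
Finally, $TJ_\mu\ge J^*-\gamma\|J^*-J_\mu\|$ and $J_{\mu'}\le J^*$. □

**Lemma 3.** *Suppose that the partition is kept equal to $\mathcal P$ from step $M$ on, and let $v^*$ be the fixed point of $\Pi_{\mathcal P}T$. Then the iteration terminates, and $v_M\le v_k\le v^*$ for all $k\ge M$.*

*Proof.* Writing $\Pi=\Pi_{\mathcal P}$, we have $\Pi T_{\mu_{k+1}}v_k=\Pi Tv_k\ge\Pi T_{\mu_k}v_k=v_k$. Iterating the monotone contractions $\Pi T_{\mu_{k+1}}$ and $\Pi T$ from $v_k$ gives $v_{k+1}\ge\Pi Tv_k\ge v_k$ and $v^*\ge v_k$. If $\mu_{k+1}\ne\mu_k$, then $Tv_k>T_{\mu_k}v_k$ at some state, so $v_{k+1}\neq v_k$. Hence no policy is visited twice. □

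**Theorem 1 (Upper Bound).** *Let $0<\theta\le H$ and $\Lambda_+=\ln(72H^6/\theta)$. For every $r\ge0$,*
$$\ln N_r(\gamma,\theta)\le\frac{\Lambda_+^2}{2(r+1)\lambda}+2\Lambda_+ .$$

*Proof.* Put $w=\theta/(8H^5)$, so that $e^{\Lambda_+}=9H/w$. Let $M\ge1$ be the least integer with $\gamma^M\le H^2w$. For $1\le k\le M$ set
$$d_k=\Lambda_+-(k-1)\lambda=\ln(9H\gamma^{k-1}/w)>0,$$
and let $D_k=d_1+\dots+d_k$, with $D_0=0$. Comparison with an integral gives
$$D_M\le\Lambda_++\frac{\Lambda_+^2}{2\lambda}. \tag{2}$$

*The run.* Cut $[0,D_M]$ into $r+1$ intervals of equal length. Group the steps $0,\dots,M$ into *epochs* according to the interval that contains $D_k$. If step $k$ lies in the epoch that starts at step $a$, let $\mathcal P_k$ group the states by the tuple
$$\big(\lfloor J_{\mu_a}(s)/w\rfloor,\dots,\lfloor J_{\mu_k}(s)/w\rfloor\big). \tag{3}$$
If the run continues beyond step $M$, keep $\mathcal P_M$ from then on. There are at most $r$ merging steps, and the run terminates by Lemma 3.

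*Accuracy.* For $k\le M$, Lemma 1 gives $\|v_k-J_{\mu_k}\|\le Hw\le\theta$. By Lemma 2 and induction,
$$0\le J^*-J_{\mu_k}\le H\gamma^k+2H^3w\qquad(k\le M). \tag{4}$$
At $k=M$ the right side is at most $3H^3w$. Thus $J^*$ varies by at most $4H^3w$ on each cluster of $\mathcal P_M$.

Put $\delta=4H^4w$. Lemma 1 gives $v^*\le J^*+\delta$, while $v_M\ge J_{\mu_M}-Hw\ge J^*-\delta$. By Lemma 3, $\|v_k-J^*\|\le\delta$ for all $k\ge M$. Lemma 2, applied with μ optimal, now gives $\|J^*-J_{\mu_k}\|\le2\gamma H\delta$ for $k>M$. For these steps,
$$\|v_k-J_{\mu_k}\|\le(1+2\gamma H)\delta\le2H\delta=\theta .$$

*Size.* For $1\le k\le M$ we have $\gamma^{k-1}>H^2w$, so (4) implies $\|J_{\mu_k}-J_{\mu_{k-1}}\|\le3H\gamma^{k-1}$. Given the entry of (3) for step $k-1$, the entry for step $k$ therefore has at most $6H\gamma^{k-1}/w+3\le e^{d_k}$ possible values. The first entry has at most $H/w+1\le e^{\Lambda_+}$. Consequently
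$$\ln|\mathcal P_k|\le\Lambda_++D_k-D_a\le\Lambda_++\frac{D_M}{r+1},$$
and (2) completes the proof. □

*Remark 1.* Theorem 1 is an existence statement. Its partitions are defined from the concrete values $J_{\mu_k}$. We do not claim that they are cheap to find, or that the error bounds of [1] certify them. □

### 3.2 A Clock That Aggregation Cannot Advance

For a lower bound it is not enough to examine exact policy iteration. The choice of partition affects the next policy, so a clever splitting rule might use its errors to skip the expensive policies. The following component prevents this.

A *clock of length $K$* has states $o,c_0,\dots,c_K$. The states $o$ and $c_0$ are absorbing, with rewards 0 and 1 respectively. For $j\ge1$, the state $c_j$ has reward 0 and two actions: *wait* leads to $o$, and *go* leads to $c_{j-1}$. The initial policy waits everywhere. Put $Z_k=\{o,c_{k+1},\dots,c_K\}$.

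**Lemma 4.** *Suppose that an MDP contains a clock with $H\gamma^K>2\theta$, and that every state outside the clock has value greater than $2\theta$ under every policy. Then every θ-accurate run reaches step $K$, and for $0\le k\le K$:*

*(a) $\mu_k$ chooses go exactly at $c_1,\dots,c_k$, so that $J_{\mu_k}(c_j)=H\gamma^j$ for $j\le k$ and $J_{\mu_k}=0$ on $Z_k$;*

*(b) $Z_k$ is a union of clusters of $\mathcal P_k$, and $v_k=0$ on $Z_k$.*

*Proof.* Statement (a) holds for $k=0$. Assume it at step $k$. Every state outside $Z_k$ has value above $2\theta$, so $Z_k$ is a union of clusters by (1). It is also closed under $\mu_k$ and carries no reward. Hence $v_k$ vanishes on it, which proves (b).

Moreover, $v_k(c_j)\ge H\gamma^j-\theta>0$ for $j\le k$. If $k<K$, then *go* is strictly better than *wait* at $c_1,\dots,c_{k+1}$. At the later clock states both actions are worth 0, so *wait* is kept. This gives (a) at step $k+1$, and $\mu_{k+1}\ne\mu_k$. □

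### 3.3 Small Tolerances: A Matching Lower Bound

We attach to the clock a family of *probes*. These are states without incoming transitions from other states, whose values respond to the clock in different ways.

**Theorem 2 (Lower Bound for Small Tolerances).** *Let $0<\theta\le1/e$, and suppose that*
$$\Lambda_-=\ln\frac{\gamma^2}{3\theta\ln(1/\theta)}\ge0 .$$
*Then for every $r\ge0$,*
$$\ln N_r(\gamma,\theta)\ge\frac{\Lambda_-^2}{2(r+1)\lambda}.$$
*One MDP, with two actions and action-independent rewards, gives the bound for all $r$.*

*Proof.* Take a clock of any length $K\ge1$ with $H\gamma^K>2\theta$, and put
$$q_k=\Big\lfloor\frac{H\gamma^{k+1}}{3K\theta}\Big\rfloor\qquad(1\le k\le K).$$
Add a probe for each $x\in\prod_{k=1}^K\{0,\dots,q_k\}$. It has reward 1. Under either action it moves to $c_k$ with probability $3\theta x_k/(H\gamma^{k+1})\le1/K$, for each $k$, and to $o$ otherwise.

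Probes have value at least $1>2\theta$, so Lemma 4 applies. In every θ-accurate run,
$$J_{\mu_k}(x)=1+3\theta(x_1+\dots+x_k).$$
If two probes first differ in coordinate $k$, their values at step $k$ differ by at least $3\theta$. By (1), $\mathcal P_k$ separates them.

A run with at most $r$ merging steps consists of at most $r+1$ stretches, in each of which the last partition refines the earlier ones. These last partitions jointly separate all probes. The size $m$ of the run therefore satisfies
$$m^{r+1}\ge\prod_{k=1}^K(q_k+1). \tag{5}$$

It remains to choose $K$. Let $L=\ln(1/\theta)\ge1$ and $\ell=\Lambda_-+\lambda=\ln\frac{\gamma}{3\theta L}$, and take $K=\lfloor\ell/\lambda\rfloor\ge1$. Then $H\gamma^K\ge e^{-\ell}>2\theta$, as required. Since $K\le L/\lambda\le HL$, we have
$$q_k+1\ge\frac{\gamma^{k+1}}{3\theta L}=e^{\ell-k\lambda}.$$
By (5),
$$(r+1)\ln m\ge\sum_{k=1}^K(\ell-k\lambda)\ge\int_1^{\ell/\lambda}(\ell-u\lambda)\,du=\frac{\Lambda_-^2}{2\lambda}.\qquad□$$

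*Remark 2.* The proof uses only that $v_k$ is piecewise constant, is θ-accurate, and vanishes on $Z_k$. It therefore also covers aggregation by representative states [1, Remark 2]. It covers the truncated evaluations of [1] as well: the initial function $g$ vanishes on $Z_0$, and aggregated updates preserve the zeros on $Z_k$. □

### 3.4 Large Tolerances: Splits Forced by the Policy Update

Theorem 2 needs θ to be smaller than a one-step reward. Since values range over $[0,H]$, one might accept an error of $\varepsilon H$ instead, and there is a reason to expect this to be cheap. The values of exact policy iteration increase monotonically, and come within $\varepsilon H$ of $J^*$ after $\lceil H\ln(1/\varepsilon)\rceil$ steps. To this accuracy, the history of a state is described by the times at which it crosses $O(1/\varepsilon)$ levels. For fixed ε, the number of such descriptions is polynomial in $H$.

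The next theorem shows that the aggregated scheme cannot exploit this.

**Theorem 3 (Lower Bound for Large Tolerances).** *Let $r\ge0$ and $H\ge24(r+1)$. There are an MDP with two actions and action-independent rewards, and an initial policy, such that:*

*(i) for every $\theta<H/12$, every θ-accurate run with at most $r$ merging steps has size at least $2^{H/(64(r+1))-1}$;*

*(ii) one partition with at most $H/6+2$ clusters evaluates every policy of exact policy iteration within $3/2$;*

*(iii) with unrestricted merging, there is a run with zero error and size at most $H/6+3$.*

The idea is to let each bit of a probe decide whether a small gain arrives one step early or not. If a cluster contains many early probes, its late probes are overestimated. They then switch to a bad self-loop, and their value drops by more than the tolerance can absorb. The partition must thus largely record the bit, either before the update or just after it.

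*Proof.* Let $b$ be the largest integer with $K:=(r+1)(2b+1)\le H/8$. Then
$$1\le b\le \frac H{16},\qquad b>\frac{H}{16(r+1)}-\frac32 .$$
Bernoulli's inequality gives $\gamma^K\ge7/8$ and $\gamma^{K+1}\ge5/6$.

*The model.* Take a clock of length $K$. For each $t\in\{0,\,2b+1,\dots,r(2b+1)\}$, add a family of probes $(t,x)$ with $x\in\{0,1\}^b$. Each probe has reward $1/4$ and two actions.

The action *stay* is a self-loop, so a probe that stays has value $H/4$.

The action *leave* moves to $c_0$ with probability $1/4$. In addition it places the following weights, where *weight ω on $c_j$* means a transition to $c_j$ with probability $\omega/(H\gamma^{j+1})$:

- weight $H/6$ on $c_t$;
- weight 3 on $c_{t+2i-x_i}$, for each $i=1,\dots,b$;
- weight $H/6$ on $c_{t+2b+1}$.

These probabilities total at most $\frac14+\frac65(\frac13+\frac3{16})=\frac78$, and the remainder goes to $o$. Initially all probes leave.

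Under every policy a probe has value at least $H/4>2\theta$, because $\frac14+\frac{\gamma H}4=\frac H4$. Hence Lemma 4 applies. Weight ω on $c_j$ adds ω to the value from step $j$ on. A probe that leaves at step $k\le K$ therefore has value
$$m_k(t,x)=\begin{cases}H/4,&k<t,\\ 5H/12+3\,\nu_{k-t}(x),&t\le k\le t+2b,\\ 7H/12+3b,&k>t+2b,\end{cases} \tag{6}$$
where $\nu_{2i}(x)=i$ and $\nu_{2i-1}(x)=i-1+x_i$.

*Step 1: a window without merging.* Fix a run as in (i). The $r+1$ sets $\{t+1,\dots,t+2b\}$ are disjoint, so one of them contains no merging step. Fix this $t$. Each of $\mathcal P_{t+1},\dots,\mathcal P_{t+2b}$ then refines its predecessor. In Steps 1–4, "probe" means a member of this family, and $t\le k\le t+2b$.

By (6), the probes that leave have values in $[5H/12,\,5H/12+3b]$. Every other state has value at most $H/4$ or at least $7H/12+3b$. For $c_0,\dots,c_k$ this follows from $7H/8\ge7H/12+3b$. Since $2\theta<H/6$, property (1) shows that

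> a cluster of $\mathcal P_k$ that contains a leaving probe contains only leaving probes. (∗)

*Step 2: the value of leaving.* For $t<j\le k$ we have $\{c_j\}=Z_{j-1}\setminus Z_j$. As $\mathcal P_k$ refines $\mathcal P_{j-1}$ and $\mathcal P_j$, Lemma 4(b) shows that $\{c_j\}$ is a cluster of $\mathcal P_k$. Hence $v_k(c_j)=\gamma v_k(c_{j-1})$, and so
$$v_k(c_j)=\rho_kH\gamma^j\quad(t\le j\le k),\qquad\text{where }\ \rho_k=\frac{v_k(c_t)}{H\gamma^t}\ge1-\frac{1/12}{7/8}=\frac{19}{21}.$$

Let $Q_k(x)$ be the one-step look-ahead value of *leave* at $(t,x)$, computed from $v_k$. Since $v_k=0$ on $Z_k$,
$$Q_k(x)=\alpha_k+3\rho_k\,\nu_{k-t}(x), \tag{7}$$
with $\alpha_k$ independent of $x$. Accuracy gives $|Q_k(x)-m_k(t,x)|<H/12$, and thus
$$H/3<Q_k(x)<11H/16. \tag{8}$$
By (∗), the value of $v_k$ at a leaving probe is the mean of $Q_k$ over its cluster.

*Step 3: the policy update.* The look-ahead value of *stay* minus that of *leave* is
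$$\tfrac14+\gamma v_k(t,x)-Q_k(x)=\gamma\big(v_k(t,x)-Q_k(x)\big)-\Big(\frac{Q_k(x)}H-\frac14\Big).$$
By (8), the last bracket lies strictly between $1/12$ and $7/16$. We obtain two rules:

- (L) If $v_k(t,x)\le Q_k(x)$, the probe leaves at step $k+1$.
- (S) If $\gamma\big(v_k(t,x)-Q_k(x)\big)\ge7/16$, the probe stays at step $k+1$.

Fix $i\in\{1,\dots,b\}$. At step $k=t+2i-2$, the function $Q_k$ is constant by (7). Leaving probes therefore have $v_k=Q_k$. Staying probes have $v_k\le H/4+\theta<H/3<Q_k$. By (L), all probes leave at the next step.

Now let $k=t+2i-1$. Consider a cluster of probes in $\mathcal P_k$, and let $f$ be the fraction of its members with $x_i=1$. By (7), its members satisfy
$$v_k(t,x)-Q_k(x)=3\rho_k(f-x_i).$$
Those with $x_i=1$ leave at step $k+1$, by (L). If $f\ge1/5$, then
$$3\gamma\rho_kf\ge\frac35\cdot\frac{23}{24}\cdot\frac{19}{21}>\frac7{16},$$
so those with $x_i=0$ stay, by (S). In that case (∗) separates the two groups at step $k+1$. We have proved that

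> for each cluster of probes in $\mathcal P_{t+2i-1}$, either fewer than a fifth of its members have $x_i=1$, or $x_i$ is constant on each of its subclusters in $\mathcal P_{t+2i}$. (∗∗)

*Step 4: counting.* Let $X$ be uniform on $\{0,1\}^b$, and let $C$ be the cluster of $(t,X)$ in $\mathcal P_{t+2b}$. Write $\mathsf{Ent}$ for Shannon entropy in bits and $h$ for the binary entropy function. The cluster $C$ determines the clusters of $(t,X)$ at all earlier steps of the window. Conditioning on the cluster at step $t+2i-1$ and applying (∗∗) gives
$$\mathsf{Ent}(X_i\mid C)\le h(1/5)<3/4 .$$
Since $C$ is a function of $X$,
$$\log_2|\mathcal P_{t+2b}|\ge\mathsf{Ent}(C)=b-\mathsf{Ent}(X\mid C)\ge b-\sum_{i=1}^b\mathsf{Ent}(X_i\mid C)>\frac b4 .$$
The lower bound on $b$ now proves (i).

*Parts (ii) and (iii).* In exact policy iteration no probe ever switches to *stay*, because $m_k\ge H/4$ implies $\frac14+\gamma m_k\le m_k$. Make each clock state a singleton and each family one cluster. This uses $K+2+(r+1)\le H/6+2$ clusters. The clock is evaluated exactly, and each family receives the mean of $m_k$.

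By (6), $m_k$ is constant on a family except at the steps $k=t+2i-1$. At those steps it takes two values, 3 apart, equally often. The error is thus at most $3/2$, which proves (ii). Splitting that family by $x_i$ for that step alone removes the error, which proves (iii). □

## 4 Consequences for the Scheme

### 4.1 How Often Clusters Must Be Merged

**Corollary 1.**

*(a) For fixed γ and $r$, as $\theta\to0$,*
$$\ln N_r(\gamma,\theta)=(1+o(1))\frac{\ln^2(1/\theta)}{2(r+1)\ln(1/\gamma)} .$$

*(b) For fixed γ and $\theta\to0$, the size $N_{r(\theta)}(\gamma,\theta)$ is polynomially bounded in $1/\theta$ if and only if $r(\theta)=\Omega(\ln(1/\theta))$.*

*(c) Fix $c>0$, and let $H\to\infty$ with $H^{-c}\le\theta<H/12$. Then*
$$\Omega(H)\le\ln N_0(\gamma,\theta)\le O(H\ln^2H).$$
*Size polynomial in $H$ requires $\Omega(H/\ln H)$ merging steps, and $O(H\ln H)$ merging steps suffice.*

*Proof.* For fixed γ, both $\Lambda_+$ and $\Lambda_-$ equal $(1+o(1))\ln(1/\theta)$. Theorems 1 and 2 hold for all $r$, which gives (a) and (b). In (c) we have $\Lambda_+=O(\ln H)$ and $1/\lambda\le H$, so the claims follow from Theorems 1 and 3. □

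*Remark 3.* Merging can be decided on the abstract model alone. Let $v$ be the aggregated value of μ on $\mathcal P$, and form $\mathcal Q$ by uniting the clusters with equal $\lfloor v/w\rfloor$. Then $|\mathcal Q|\le H/w+1$ and $\Pi_{\mathcal Q}\Pi_{\mathcal P}=\Pi_{\mathcal Q}$. Lemma 1 with $F=\Pi_{\mathcal P}T_\mu$ shows that the aggregated value moves by at most $Hw$. Any existing error bound therefore remains valid after adding $Hw$ to it. □

### 4.2 Discussion of the Worst-Case Instances

The growth is substantial at ordinary parameters. Take $\gamma=0.95$ and $\theta=10^{-2}$, the loosest tolerance in [1, Table 1], and use $K=20$ in the proof of Theorem 2. Every $q_k$ is then at least 11. By (5), each θ-accurate run without merging needs at least $12^{20}>10^{21}$ clusters. On the same MDP, fresh level sets at each step need at most $H^2/\theta+1=40{,}001$.

Probes may be deleted freely from this instance. For every $n$ with $23\le n\le10^{21}$, we thus obtain an $n$-state MDP on which every such run ends with at least $n-22$ clusters.

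The case study of [1] has nearest-neighbour dynamics on a planar grid. This restriction alone does not change the order of the exponent in Corollary 1(a).

*Remark 4.* Give each probe $x$ its own strip of three grid rows. The top row consists of copies of $o$, and the middle row is a clock. The bottom row has states $y_1,\dots,y_K$ of reward 1, with $y_k$ below $c_k$, followed by a copy of $o$. Each $y_k$ moves either up or right. Choose the probabilities so that the walk from $y_1$ enters the clock at $c_k$ with probability
$$\frac{5\theta x_k}{H\gamma^{2k}}\le\frac1K ,$$
where $x_k$ ranges over the non-negative integers satisfying this inequality.

The proof of Lemma 4 applies to all the clocks at once. At step $k$ the value of $y_1$ rises by $5\theta x_k$. By (1), two states that share a cluster at steps $k-1$ and $k$ have increments within $4\theta$. Hence the states $y_1$ of any two strips are separated at some step.

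With $L=\ln(1/\theta)$ and $K=\lfloor(L-\ln(5L))/(2\lambda)\rfloor$, coordinate $k$ has at least $\gamma^{2k}/(5\theta L)$ values. For fixed γ and $\theta\to0$, the count in Theorem 2 gives
$$(r+1)\ln m\ge(1-o(1))\frac{L^2}{4\lambda},$$
which is half of the general exponent. □

These are worst-case statements. They do not conflict with the reductions measured in [1] on particular models.

## 5 Conclusions and Future Work

Retaining the partition across policy updates raises the worst-case number of clusters from polynomial to quasi-polynomial in the inverse tolerance, and to exponential in the horizon. No choice of splitting rule or sound error bound avoids this. For a fixed discount factor we have found the leading constant of the exponent and its dependence on the number of merging steps. At large tolerances, the interaction of averaging with concrete policy updates is enough to cause the growth.

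Two questions remain. When the tolerance is a constant fraction of the value range, our bounds on $\ln N_0$ differ by a factor of order $\ln^2H$. Further, the proof of Theorem 3 relies on overestimation, and we do not know whether taking the minimum over each cluster instead of the mean permits subexponential size in that regime.

## References

1. Abate, A., Češka, M., Kwiatkowska, M.: Approximate policy iteration for Markov decision processes via quantitative adaptive aggregations. In: ATVA 2016. LNCS, vol. 9938, pp. 13–31. Springer (2016)
2. Bertsekas, D.P.: Feature-based aggregation and deep reinforcement learning: a survey and some new implementations. arXiv:1804.04577 (2018)
3. Bertsekas, D.P., Castañon, D.A.: Adaptive aggregation methods for infinite horizon dynamic programming. IEEE Trans. Autom. Control **34**(6), 589–598 (1989)
4. Bertsekas, D.P., Tsitsiklis, J.N.: Neuro-Dynamic Programming. Athena Scientific, Belmont (1996)
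5. Chen, G., Gaebler, J.D., Peng, M., Sun, C., Ye, Y.: An adaptive state aggregation algorithm for Markov decision processes. arXiv:2107.11053 (2021)
6. Delimpaltadakis, G., Gleizer, G.: An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977 (2025)
7. Fearnley, J.: Exponential lower bounds for policy iteration. arXiv:1003.3418 (2010)
8. Forghieri, O., Castel, H., Hyon, E., Le Pennec, E.: Progressive state space disaggregation for infinite horizon dynamic programming. In: Proceedings of ICAPS, vol. 34 (2024). doi:10.1609/icaps.v34i1.31479
9. Gracia, I., Lahijanian, M.: On the optimality of uncertain MDP abstractions. arXiv:2604.13377 (2026)
10. Guan, Y., Maity, D., Tsiotras, P.: Performance-driven environment abstraction with multi-timescale learning. arXiv:2606.17377 (2026)
11. Kolmogorov, A.N., Tikhomirov, V.M.: ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk **14**(2), 3–86 (1959)
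12. Li, Y., Bertsekas, D.P.: An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324 (2025)
13. Russo, D.: Approximation benefits of policy gradient methods with aggregated states. arXiv:2007.11684 (2020)
14. Tsitsiklis, J.N., Van Roy, B.: Feature-based methods for large scale dynamic programming. Mach. Learn. **22**, 59–94 (1996)
15. Van Roy, B.: Performance loss bounds for approximate value iteration with state aggregation. Math. Oper. Res. **31**(2), 234–244 (2006)
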